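# When Do Price Probabilities Beat Bayes? A complete classification of preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Massari (2021) showed that sequentially normalized equilibrium prices are never worse, and sometimes unboundedly better, than Bayes' rule if all traders have constant relative risk aversion above one. This paper gives a necessary and sufficient condition for arbitrary smooth, heterogeneous utilities. The property holds for every regular belief set if and only if a single function, built from marginal utilities, is concave and not linear. If concavity fails, prices can be exponentially worse than Bayes. For all these preferences and all beliefs, the cumulative Kullback–Leibler divergence from Bayes to prices is bounded by a constant that depends only on preferences. I also find the size of the advantage under i.i.d. misspecification. It is bounded if one model is best, and has an explicit limit law on the scale $\sqrt t$ if several models tie. Tuning risk aversion on-line raises $\sqrt t$ to $t$ while keeping regret bounded.

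**Keywords:** Non-Bayesian learning, market selection, misspecification, prudence, local time.

**JEL Classification:** C53, D53, D81, D83

## 1 Introduction

A complete market of log-utility traders is a Bayesian forecaster: consumption shares are posterior weights, and prices are predictive probabilities (Blume and Easley, 1993). Other preferences produce other forecasters. Which of them improve on Bayes, and by how much?

Massari (2021, Theorem 1) answers the first question for certain economies with constant relative risk aversion (CRRA). Prices are *super-efficient* if all coefficients exceed one. That is, their log-likelihood trails that of Bayesian Model Averaging (BMA) by a bounded amount on every path, and leads it by an unbounded amount on some paths. The ranking is reversed if all coefficients are below one. The theorem does not rank other utilities, or CRRA profiles with coefficients on both sides of one, and it gives no rate.

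I show that preferences enter the comparison through one homogeneous function $F$, the *price aggregator*. Theorem 1 places every economy in one of four classes.

- If $F$ is linear, prices are exactly Bayesian.
- If $F$ is concave and not linear, prices are super-efficient for every regular belief set, and they beat Bayes on a residual set of paths.
- If $F$ is convex and not linear, the reverse holds.
- Otherwise, prices are exponentially better than Bayes in some problems and exponentially worse in others.

Concavity compares prudence with twice risk aversion, jointly across traders (Proposition 1). Relative risk aversion above one turns out to be neither necessary nor sufficient. Theorem 2 gives the limit law of the advantage under i.i.d. misspecification. Theorem 3 takes up the on-line choice of risk aversion, which Massari (2021, Section 7.1) leaves open.

Several ingredients have predecessors. Jouini and Napp (2007) decompose prices into a consensus belief and a discount factor, and determine the sign of the discount effect for standard parametric utilities. The comparison of prudence with twice risk aversion is familiar (Gollier, 2001), and the form of the joint condition goes back to Debreu and Koopmans (1982). Later work on beating Bayes in markets studies traders with biased updating rules (Bottazzi et al., 2023; Massari, 2026). To my knowledge, neither the classification of preferences nor the limit law has been obtained before.

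Sections 2 and 3 set up the model, and Section 4 states the results. Proofs are in the Appendix.

## 2 Environment

In each period one state from a finite set $\mathcal S$ occurs. A path is $\sigma=(\sigma_1,\sigma_2,\dots)$, and $\sigma^t$ is its history up to $t$. A set of paths is *residual* if it contains a countable intersection of open dense sets in the product topology. Such a set is dense, by Baire's theorem.

A *belief set* is a list $\mathcal P=\{p^1,\dots,p^I\}$ of $I\ge2$ probabilities on paths, each positive on all finite histories. It is *regular* if its members are mutually singular and all their one-step conditional probabilities are at least some $\eta>0$. Distinct i.i.d. measures with full support form a regular set. Given a full-support prior $\mu$, BMA is $p^{BMA}=\sum_i\mu_ip^i$.

I write $\Delta$ for the unit simplex of $\mathbb R^I$, $\mathbf e_i$ for its vertices, and $L(x)=\sum_ix_i$.

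## 3 Price probabilities

### 3.1 Assumptions

Markets are complete. Trader $i$ has belief $p^i$ and maximizes $E_{p^i}\sum_t\beta^tu_i(c^i_t)$.

- **A1:** Each $u_i$ is $C^2$ on $(0,1]$, with $u_i'>0>u_i''$ and $u_i'(0+)=\infty$.
- **A2:** The aggregate endowment is always 1, and $\beta\in(0,1)$ is common to all traders.

These assumptions are maintained throughout. As in Massari (2021), the initial consumption shares $C_0=(c^i_0)\gg0$ are given. Normalize $u_i(1)=0$ and $u_i'(1)=1$.

Let $q(\sigma^t)$ be the time-zero equilibrium price of consumption at $\sigma^t$. Massari's Sequential Normalized Normed Likelihood is the forecasting rule
$$p^{SNNL}(s\mid\sigma^{t-1})=\frac{q(\sigma^{t-1},s)}{\sum_{s'}q(\sigma^{t-1},s')}.$$

### 3.2 The price aggregator

Put $v_i=1/u_i'$ and $v_i(0)=0$. Then $v_i$ is an increasing homeomorphism of $[0,1]$; call its inverse $f_i$. Let
$$m_i=v_i(c^i_0),\qquad x^i_t=m_i\,p^i(\sigma^t).$$

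**Lemma 1.** *For each nonzero $x\in\mathbb R_+^I$ there are unique $F(x)>0$ and $c(x)\in\Delta$ with*
$$x_i=F(x)\,v_i(c_i(x))\quad\text{for all } i. \tag{1}$$
*With $F(0)=0$, the function $F$ is continuous, nondecreasing and homogeneous of degree one. Moreover, $F(\mathbf e_i)=F(m)=1$, and*
$$\max_ix_i\le F(x)\le K\max_ix_i,\qquad K:=1/\min_iv_i(1/I).$$
*In equilibrium, $q(\sigma^t)=\beta^tF(x_t)$ and $c_t=c(x_t)$.*

The aggregator $F$ depends only on preferences. With a common CRRA coefficient $\gamma$ it is $(\sum_ix_i^{1/\gamma})^\gamma$.

## 4 Asymptotic performance of price probabilities

### 4.1 The criterion

Changing the prior changes $\ln p^{BMA}$ by a bounded amount, so I fix $\mu=m/L(m)$. The posterior is then $\pi_t=x_t/L(x_t)$. The *advantage* of prices is
$$\Gamma_t=\ln\frac{p^{SNNL}(\sigma^t)}{p^{BMA}(\sigma^t)}.$$

**Definition 1** (Massari, 2021). The rule is

- *$\mathcal P$-efficient* if $\Gamma_t$ is bounded $p^i$-a.s. for each $i$;
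- *universal-efficient* if $\Gamma_t$ is bounded on each path;
- *super-efficient* if it is $\mathcal P$-efficient, $\Gamma_t$ is bounded below on each path, and $\Gamma_t\to+\infty$ a.s. under some, possibly degenerate, probability;
- *sub-efficient* if the preceding conditions hold for $-\Gamma_t$.

Define
$$Y_t=F(\pi_t),\qquad Z_t=\frac{\sum_sq(\sigma^{t-1},s)}{\beta\, q(\sigma^{t-1})},\qquad G_t=-\sum_{\tau\le t}\ln Z_\tau .$$
Lemma 1 gives $p^{SNNL}(\sigma^t)=F(x_t)e^{G_t}$, and hence
$$\Gamma_t=G_t+\ln Y_t+\ln L(m),\qquad Z_t=\frac{E_{BMA}[Y_t\mid\sigma^{t-1}]}{Y_{t-1}},\qquad \frac1I\le Y_t\le K. \tag{2}$$
This is an exact form of Massari's decomposition. Up to a bounded term, the advantage is the accumulated interest in excess of time preference.

### 4.2 Which preferences beat Bayes

**Theorem 1.** *There is a constant $C$, depending only on $u_1,\dots,u_I$, such that for every state space, belief set and $C_0$,*
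$$\sup_t E_{BMA}\ln\frac{p^{BMA}(\sigma^t)}{p^{SNNL}(\sigma^t)}\le C. \tag{3}$$
*Under each $p^i$, $\Gamma_t$ converges a.s. to a finite limit. Furthermore, for every $C_0$:*

*i) If $F$ is linear, then $p^{SNNL}=p^{BMA}$.*

*ii) If $F$ is concave and not linear, then $\Gamma_t\ge\ln L(m)$ for all belief sets and histories. For every regular belief set, $\Gamma_t\to+\infty$ on a residual set of paths.*

*iii) If $F$ is convex and not linear, then $\Gamma_t\le\ln L(m)$ for all belief sets and histories. For every regular belief set, $\Gamma_t\to-\infty$ on a residual set of paths.*

*iv) If $F$ is not concave (not convex), there are a regular i.i.d. belief set on four states and a path on which $\Gamma_t/t$ has a strictly negative (strictly positive) limit.*

*The constant $\ln L(m)$ in ii) and iii) is best possible. In particular, $p^{SNNL}$ is super-efficient for all regular belief sets if and only if $F$ is concave and not linear. Likewise, it is sub-efficient for all of them if and only if $F$ is convex and not linear, and universal-efficient for all of them if and only if $F$ is linear.*

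**Intuition:**

- Prices depart from Bayes only when consumption is reallocated. Each reallocation raises expected posterior-weighted welfare, which is bounded. This gives (3) without any assumption on the speed of market selection.
- An observation splits $x_t$ into one vector for each state. A concave homogeneous function is superadditive, so $Z_t\le1$. If concavity fails, a path can stay forever at a split with $Z_t>1$.
- A concave $F$ might be nonlinear only in a region that the given beliefs never visit. Lemma 2 rules this out. The traders fall into two groups such that $F$ is nonlinear on every pair drawn from different groups, and the posterior can always be moved from one group to the other.

The shape of $F$ can be read from the utilities.

**Proposition 1.**

*i) If every $1/u_i'$ is convex (concave), then $F$ is concave (convex). In either case $F$ is linear only if all utilities are logarithmic.*

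*ii) Suppose the utilities are $C^3$. Let $\kappa_i=u_i'''/u_i''-2u_i''/u_i'$, which is twice absolute risk aversion minus absolute prudence. Then $F$ is concave if and only if*
$$\sum_i\kappa_i(c_i)h_i^2\ge0\quad\text{for all interior } c\in\Delta \text{ and all } h \text{ with } \sum_ih_i=0. \tag{4}$$
*It is convex if and only if the reverse inequality always holds.*

*iii) For $I\ge3$, $F$ is linear if and only if all utilities are logarithmic. For $I=2$, it is linear if and only if $v_1(c)+v_2(1-c)=1$ for all $c$.*

**Corollary 1.** *Let the traders have CRRA coefficients $\gamma^i>0$, not all equal to one. Prices are super-efficient for all regular belief sets if and only if $\min_i\gamma^i\ge1$. They are sub-efficient for all of them if and only if $\max_i\gamma^i\le1$.*

So one CRRA trader with $\gamma^i<1$ destroys the guarantee, however small that trader's initial share.

**Example 1.** Let $I=2$. Relative risk aversion equals $cv_i'(c)/v_i(c)$.

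*Case a.* Both traders have $v(c)\propto c(1-e^{-6c})$. Relative risk aversion exceeds one everywhere. But $v''(1/2)<0$, so (4) fails and prices can be exponentially worse than Bayes.

*Case b.* Let $v_1(c)=(3c-c^2)/2$ and $v_2(c)=c^2$. Trader 1's relative risk aversion is below one everywhere. But
$$\kappa_1(c)+\kappa_2(1-c)=-\frac2{3-2c}+\frac1{1-c}>0,$$
so prices are super-efficient.

*Case c.* Both traders have $v(c)=c+\frac1{10}\sin2\pi c$. Prices are exactly Bayesian. Thus, with two traders, there are exceptions to the "only if" parts of Massari (2021, Propositions 1 and 5).

### 4.3 The size of the advantage

In this subsection the beliefs are distinct and i.i.d., and the data are i.i.d. with a full-support law $P$. Let $J$ be the set of indices that minimize the Kullback–Leibler divergence $\mathrm{KL}(P\|p^i)$. Put
$$g(x)=-\ln\frac{\sum_sF\big(x_1p^1(s),\dots,x_Ip^I(s)\big)}{F(x)},\qquad g_{ij}(y)=g(m_ie^y\mathbf e_i+m_j\mathbf e_j).$$
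The numbers $\ln(p^i(s)/p^j(s))$ generate a closed subgroup of $\mathbb R$, which is either $\mathbb R$ or some $d\mathbb Z$. In these two cases, set respectively
$$\alpha_{ij}=\int_{\mathbb R}g_{ij}(y)\,dy\qquad\text{or}\qquad\alpha_{ij}=d\sum_{n\in\mathbb Z}g_{ij}(nd).$$
Both converge absolutely, by Lemma 3.

Let $(B^i)_{i\in J}$ be a driftless Brownian motion from zero with covariances $\mathrm{Cov}_P(\ln p^i(s),\ln p^j(s))$. Define the local times
$$\ell^{ij}_u=\lim_{a\downarrow0}\frac1{2a}\int_0^u\mathbf 1\{|B^i_r-B^j_r|\le a\}\,dr,\qquad \Lambda_{ij}=\int_0^1\mathbf 1\{B^i_u>B^k_u\ \ \forall k\in J\setminus\{i,j\}\}\,d\ell^{ij}_u .$$
Thus $\Lambda_{ij}$ measures how much $i$ and $j$ share the lead.

**Theorem 2.** *For any preferences satisfying A1:*

*i) If $|J|=1$, then $\Gamma_t$ converges $P$-a.s. to a finite limit.*

*ii) If $|J|\ge2$, then, in distribution,*
$$\frac{\Gamma_t}{\sqrt t}\ \longrightarrow\sum_{i<j,\ i,j\in J}\alpha_{ij}\Lambda_{ij},$$
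*and $\sum_{i<j}\Lambda_{ij}>0$ a.s. For $J=\{i,j\}$ the limit is $\alpha_{ij}|N|/\sqrt{\mathrm{Var}_P\ln(p^i/p^j)}$, with $N$ standard normal.*

*iii) If the restriction of $F$ to coordinates $i,j$ is nonlinear and concave (convex), then $\alpha_{ij}>0$ ($\alpha_{ij}<0$).*

**Example 2.** Massari (2021, Example 1, case c) takes Bernoulli beliefs $1/3$ and $2/3$, equal shares, $\gamma=2$ and a fair coin, and finds that $\Gamma_t\to\infty$. Theorem 2 gives $\Gamma_t/\sqrt t\to a|N|$ in distribution, where
$$a=-\sum_{n\in\mathbb Z}\ln\Big(1-2\big(1-\tfrac{2\sqrt2}3\big)\frac{2^{n/2}}{(1+2^{n/2})^2}\Big)\approx0.33 .$$

Theorem 2 also ranks the mixed CRRA economies, for which Corollary 1 shows that no uniform ranking exists.

**Corollary 2.** *Let traders $i,j$ have CRRA utilities, and put $\delta_s=p^i(s)/p^j(s)-1$. As $\max_s|\delta_s|\to0$,*
$$\frac{2\alpha_{ij}}{\sum_sp^j(s)\delta_s^2}\ \longrightarrow\ \gamma^i\gamma^j\,\frac{\ln\gamma^i-\ln\gamma^j}{\gamma^i-\gamma^j}-1,$$
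*where the right side is read as $\gamma^i-1$ if $\gamma^i=\gamma^j$.*

So, when two sufficiently close models tie, prices beat Bayes if the logarithmic mean of $1/\gamma^i$ and $1/\gamma^j$ is below one, and lose if it is above one. The pair $(1/2,3)$ wins, and the pair $(1/2,2)$ loses.

### 4.4 Choosing $\gamma$ on-line

By Theorem 2, no fixed economy gains more than order $\sqrt t$ in the i.i.d. setting. Letting risk aversion grow with accumulated excess interest removes this limit. Define
$$F_\gamma(\sigma^t)=\Big(\frac1I\sum_ip^i(\sigma^t)^{1/\gamma}\Big)^\gamma,\qquad r_t=-\ln\frac{\sum_sF_{\gamma_t}(\sigma^{t-1},s)}{F_{\gamma_t}(\sigma^{t-1})},$$
$$\gamma_1=2,\qquad \gamma_{t+1}=\gamma_t+\frac{r_t}{2\ln I}.$$
Let $\hat p(s\mid\sigma^{t-1})\propto F_{\gamma_t}(\sigma^{t-1},s)$. This is the $p^{SNNL}$ forecast of the economy with common coefficient $\gamma_t$ and equal initial shares.

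**Theorem 3.**

*i) For every belief set and history, $r_t\ge0$ and*
$$\ln\hat p(\sigma^t)\ge\max_i\ln p^i(\sigma^t)-2\ln I+\tfrac12\sum_{\tau\le t}r_\tau .$$

*ii) In the setting of Theorem 2 ii), let $\delta=\min_{i\ne j}\big(1-\sum_s\sqrt{p^i(s)p^j(s)}\big)>0$. Then*
$$\liminf_t\frac1t\ln\frac{\hat p(\sigma^t)}{p^{BMA}(\sigma^t)}\ge\frac{\delta}{eI^2}\qquad P\text{-a.s.}$$

The tuning, and the telescoping argument for i), adapt AdaHedge (De Rooij et al., 2014), with an accumulated gain in place of an accumulated loss. Linear gains can also be obtained by learning a combination of the models (Orseau et al., 2017). Theorem 3 shows that adjusting $\gamma$ alone is enough.

### 4.5 Discussion

A1 asks for more smoothness than the $C^1$ condition in Massari (2021), and regularity asks for more than mutual singularity. Neither addition can simply be dropped from Theorem 1 ii).

- *Why bound conditional probabilities away from zero?*

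  Take $\gamma=2$, two states, and two beliefs with independent coordinates whose log-odds at date $t$ are $3^t$ and $-3^t$. They are mutually singular. On every path, their log-likelihood ratio is at least $3^t/2$ in absolute value. Since $0\le1-Z_{t+1}\le2c^1_tc^2_t$, the advantage is bounded on every path. Some restriction is therefore needed even for CRRA utilities.

- *Why require $u_i''<0$ even at $c=1$?*

  Give three traders $v(c)=\sin^2(\pi c/2)$, which violates A1 only at $c=1$. Here $\kappa(c)=\pi\cot\pi c$. In the coordinates $h_1,h_2$, the form in (4) has positive diagonal and determinant $\pi^2$, so $F$ is concave. The half-angle identity for a triangle gives $F-L=2\sqrt{x_1x_2x_3/F}$, so $F$ is nonlinear. Yet for Bernoulli beliefs $1/4,1/2,3/4$,
  $$0\le Y_t-1\le2\sqrt{x^1_tx^3_t}\big/x^2_t=O\big((3/4)^{t/2}\big)$$
  uniformly over paths. By (2), the advantage is bounded.

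## 5 Conclusion

Prices improve on Bayes in every regular problem exactly when the price aggregator is concave and not linear. With i.i.d. data, an unbounded improvement requires a tie between the best models, and it is governed by the local time of that tie.

### 5.1 Applications and future developments

Condition (4) can be checked without solving for equilibrium or knowing the beliefs. It is a condition for all belief sets at once. An economy that violates it may still do well on a particular belief set, and I do not characterize those sets. I also leave open whether some on-line choice of $\gamma$ attains the best possible growth rate while keeping regret bounded.

## A Appendix

The letter $C$ denotes finite constants that may change from line to line.

**Proof of Lemma 1.** On $[\max_ix_i,\infty)$, the function $z\mapsto\sum_if_i(x_i/z)$ is continuous and decreases strictly from a value at least 1 to 0. This gives existence and uniqueness in (1), as well as monotonicity, homogeneity and the stated values. Some $c_i(x)$ is at least $1/I$, which gives the upper bound. Continuity follows from the bounds and uniqueness.

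The first-order conditions are $\beta^tp^i(\sigma^t)u_i'(c^i_t)=u_i'(c^i_0)q(\sigma^t)$. They read $x^i_t=\beta^{-t}q(\sigma^t)v_i(c^i_t)$, and market clearing gives $c_t\in\Delta$. Compare with (1). ∎

**Lemma 2.** *Suppose that $F$ is concave or convex, and not linear. Then $D=|F-L|$ is homogeneous and nondecreasing. There is a nonempty proper set $A$ of traders such that $D(\mathbf e_i+\mathbf e_j)>0$ for all $i\in A$ and $j\notin A$.*

*Proof.* Since $F(\mathbf e_i)=1$, we have $F\ge L$ in the concave case and $F\le L$ in the convex case. Either way, $D$ is nonnegative, homogeneous and concave. It is therefore superadditive and nondecreasing. In particular, if $D$ vanishes at $x$, it vanishes at every vector whose support is contained in that of $x$.

Write $i\sim k$ if $D(\mathbf e_i+\mathbf e_k)=0$. This relation is reflexive and symmetric. Fix $k$, and let $A_k=\{i:i\sim k\}$ and $n=|A_k|-1$. I claim that $D(\mathbf 1_{A_k})=0$.

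For $i\in A_k\setminus\{k\}$, $F=L$ on coordinates $i,k$. So $v_i(c)+v_k(1-c)=1$ for all $c$. Hence $v_i(c)=ac+o(c)$ as $c\downarrow0$, where $a=v_k'(1)>0$. Define $z$ by $z_k=v_k(1-nc)$, $z_i=v_i(c)$ for the other $i\in A_k$, and zero elsewhere. Then $F(z)=1$ and $L(z)=1+o(c)$. For small $c$ we have $z\ge(ac/2)\mathbf 1_{A_k}$, so
$$(ac/2)\,D(\mathbf 1_{A_k})\le D(z)=o(c).$$
This proves the claim.

The claim makes $\sim$ transitive. If there were only one equivalence class, $D$ would vanish identically. Take $A$ to be any class. ∎

**Proof of Theorem 1.** Expectations are under $p^{BMA}$, for which $\pi_t$ is a martingale.

*Step 1: a welfare bound.* Let $U_t=\sum_i\pi^i_tu_i(c^i_t)\le0$. By (1), $\pi^i_tu_i'(c^i_t)=Y_t$ for every $i$. Thus $c_t$ maximizes $\sum_i\pi^i_tu_i(c_i)$ over $\Delta$, and $U_0\ge\min_iu_i(1/I)$. Put
$$d_i(c,c')=u_i(c')-u_i(c)-u_i'(c')(c'-c)=\int_c^{c'}(-u_i''(r))(r-c)\,dr\ \ge0.$$
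Because $\sum_i(c^i_t-c^i_{t-1})=0$,
$$b_t:=\sum_i\pi^i_t\,d_i(c^i_{t-1},c^i_t)=U_t-\sum_i\pi^i_tu_i(c^i_{t-1}).$$
The martingale property gives $Eb_t=EU_t-EU_{t-1}$. So $\sum_tEb_t\le-\min_iu_i(1/I)$.

*Step 2: the variation of $Y$.* Let $i$ maximize $\pi^i_t$. Then $\pi^i_t\ge1/I$ and $v_i(c^i_t)\ge1/K$, so $c^i_t\ge\underline c:=\min_jf_j(1/K)>0$. For $c'\in[\underline c,1]$ and $c\in(0,1]$,
$$|v_i(c')-v_i(c)|\le C|c'-c|,\qquad (c'-c)^2\le C\,d_i(c,c').$$
The first bound holds because $v_i$ is bounded on $[0,1]$ and Lipschitz on $[\underline c/2,1]$. For the second, keep the half of the integral adjacent to $c'$. That half lies in $[\underline c/2,1]$, where $-u_i''$ is bounded away from zero.

By (1),
$$(Y_t-Y_{t-1})\,v_i(c^i_t)=\pi^i_t-\pi^i_{t-1}-Y_{t-1}\big(v_i(c^i_t)-v_i(c^i_{t-1})\big).$$
Therefore $(Y_t-Y_{t-1})^2\le C(\|\pi_t-\pi_{t-1}\|_2^2+b_t)$. Orthogonality of martingale increments gives $\sum_tE\|\pi_t-\pi_{t-1}\|_2^2\le1$. Hence $\sum_tE(Y_t-Y_{t-1})^2\le C$, with $C$ depending only on the utilities.

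*Step 3: the bound (3) and convergence.* Use (2) and Taylor's formula for the logarithm on $[1/I,K]$:
$$E[\Gamma_{t-1}-\Gamma_t\mid\sigma^{t-1}]=\ln E[Y_t\mid\sigma^{t-1}]-E[\ln Y_t\mid\sigma^{t-1}]\le\frac{I^2}2E[(Y_t-Y_{t-1})^2\mid\sigma^{t-1}].$$
Summing proves (3).

The likelihood ratio $e^{\Gamma_t}$ is a nonnegative martingale with mean one, so it has a finite limit a.s. Also $E\Gamma_t^+\le1$, so $E\Gamma_t^-\le C+1$. By Fatou's lemma the limit is positive. Thus $\Gamma_t$ has a finite limit $p^{BMA}$-a.s., and hence $p^i$-a.s.

*Step 4: pathwise bounds.* If $F$ is linear, then $F=L$, and (2) gives i). If $F$ is concave, superadditivity gives $Y_t\ge1$ and $Z_t\le1$. If $F$ is convex, both inequalities are reversed. So (2) gives the bounds in ii) and iii), and $G_t$ is monotone in both cases.

For sharpness, take two states and i.i.d. beliefs with $p^i(1)=\varepsilon^i$. On the history $\sigma_1=1$, both $Z_1$ and $Y_1$ tend to 1 as $\varepsilon\to0$. Hence $\Gamma_1\to\ln L(m)$.

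*Step 5: divergence.* Let $\mathcal P$ be regular, and let $F$, $D$ and $A$ be as in Lemma 2. Mutual singularity gives $\pi_n\to\mathbf e_i$, $p^i$-a.s. So $Y_n\to1$, $p^{BMA}$-a.s. Since $e^{\Gamma_t}$ is a martingale,
$$Y_t=E[Y_ne^{G_n-G_t}\mid\sigma^t]\qquad(n\ge t).$$
If $|G_n-G_t|\le a$ on all extensions of $\sigma^t$, bounded convergence yields $e^{-a}\le Y_t\le e^a$. Consequently,
$$\sup_{\sigma^n\text{ extending }\sigma^t}|G_n-G_t|\ \ge\ |\ln Y_t|. \tag{5}$$

Every history has positive probability under every $p^i$. We can therefore extend any history until $\sum_{i\in A}\pi^i>1/2$, and then extend it further to a first date $t$ at which this sum is at most $1/2$. Since $\pi^i_t\ge\eta\pi^i_{t-1}$, the sum is still at least $\eta/2$. So some $i\in A$ and $j\notin A$ have $\pi^i_t,\pi^j_t\ge\eta/(2I)$. Then
$$|Y_t-1|=D(\pi_t)\ge\frac\eta{2I}\min_{i\in A,\,j\notin A}D(\mathbf e_i+\mathbf e_j)>0 .$$

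By (5) and monotonicity, every history has an extension along which $|G|$ increases by a fixed positive amount. Iterating, the open set $\{\sup_t|G_t|>n\}$ is dense for every $n$. On the intersection of these sets, $|G_t|\to\infty$. This proves ii) and iii). A point mass on any such path serves in Definition 1.

*Step 6: the converse.* Suppose $F$ is not concave. By homogeneity and continuity there are $a,b\gg0$ with $F(a)+F(b)>F(x)$, where $x=a+b$. Perturb them so that the ratios $a_i/b_i$ are distinct. For small $\varepsilon>0$, put $\rho_i=1-\varepsilon-\varepsilon x_i/m_i$ and define distinct i.i.d. beliefs by
$$\big(p^i(1),p^i(2),p^i(3),p^i(4)\big)=\Big(\rho_i\frac{a_i}{x_i},\ \rho_i\frac{b_i}{x_i},\ \varepsilon\frac{x_i}{m_i},\ \varepsilon\Big).$$
On the path $(3,4,4,\dots)$, $x_t=\varepsilon^tx$ for all $t\ge1$. So $Z_t$ equals a constant $Z(\varepsilon)$ for $t\ge2$, and $\Gamma_t/t\to-\ln Z(\varepsilon)$. As $\varepsilon\to0$,
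$$Z(\varepsilon)\to\frac{F(a)+F(b)}{F(x)}>1 .$$
If $F$ is not convex, reverse the inequalities. This proves iv), and the three equivalences follow from i)–iv). ∎

**Proof of Proposition 1.** Write $v(c)=(v_i(c_i))_i$. By (1), $F$ is linear if and only if $\sum_iv_i(c_i)=1$ on $\Delta$.

i) We have $F(x)\ge1$ if and only if $x\ge v(c)$ for some $c\in\Delta$. If the $v_i$ are convex, this set of $x$ is convex, so the homogeneous function $F$ is concave. Also $v_i(c)\le c$, so linearity forces $v_i(c)=c$, which is log utility. For concave $v_i$, argue in the same way with the set $\{F\le1\}$.

ii) By the implicit function theorem, $F$ is $C^2$ on the open orthant. Fix an interior $c$ and let $z=v(c)$. The tangent vectors to $\{F=1\}$ at $z$ are $\xi_i=v_i'(c_i)h_i$ with $\sum_ih_i=0$. Differentiate $\sum_if_i(x_i/F(x))=1$ twice along $x=z+\tau\xi$. Since $f_i''(z_i)=-v_i''(c_i)/v_i'(c_i)^3$ and $v_i''/v_i'=\kappa_i$, we get
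$$\xi^\top\nabla^2F(z)\,\xi=-\frac{\sum_i\kappa_i(c_i)h_i^2}{\sum_iv_i(c_i)/v_i'(c_i)}.$$
By homogeneity, the remaining direction $z$ is in the kernel of the Hessian. This proves ii).

iii) The case $I=2$ is the opening observation. For $I\ge3$, differentiating $\sum_iv_i(c_i)=1$ gives $v_i'(c)=v_j'(c')$ whenever $i\ne j$, $c,c'>0$ and $c+c'<1$. So every $v_i'$ is constant, and $v_i(c)=c$. ∎

**Proof of Corollary 1.** Here $v_i(c)=c^{\gamma^i}$, so sufficiency follows from Proposition 1 i) and Theorem 1. For necessity, note that $\kappa_i(c)=(\gamma^i-1)/c$. If $\gamma^i\neq1$, take $h=\mathbf e_i-\mathbf e_j$, and let $c_i\to0$ with $c_j$ bounded away from zero. The form in (4) eventually has the sign of $\gamma^i-1$. ∎

The next two lemmas prepare the proof of Theorem 2. For a function $h$ on a subset of $\mathbb R$, let $\|h\|=\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|h|$, with an empty supremum equal to zero.

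**Lemma 3.** *For i.i.d. beliefs there is a function $\omega\ge0$ on $\mathbb R$ with $\|\omega\|<\infty$ such that, whenever $x_i=\max_jx_j$,*
$$|g(x)|\le\sum_{j\ne i,\ x_j>0}\omega\big(\ln(x_i/x_j)\big).$$

*Proof.* Scale $x$ so that $F(x)=1$; then $x_i\in[1/K,1]$. Let $F_s$ be the value of $F$ at the vector $(x_jp^j(s)/p^i(s))_j$, so that $F_s\in[\eta,1/\eta]$. Since $e^{-g(x)}=\sum_sp^i(s)F_s$, it suffices to bound each $|\ln F_s|$.

Put $z_j=x_jp^j(s)/(p^i(s)F_s)$. Then $z_i=x_i/F_s\in[\eta/K,1]$ and $\sum_jf_j(z_j)=\sum_jf_j(x_j)=1$. The function $\ln v_i$ is Lipschitz on $[f_i(\eta/K),1]$, so
$$|\ln F_s|\le C|f_i(z_i)-f_i(x_i)|\le C\sum_{j\ne i}|f_j(z_j)-f_j(x_j)|.$$
If $x_j>0$, both $-\ln z_j$ and $-\ln x_j$ lie within $b=\ln(K/\eta^2)$ of $\ln(x_i/x_j)$. Take
$$\phi(y)=\sum_jf_j(\min\{1,e^{-y}\}),\qquad \omega(y)=C[\phi(y-b)-\phi(y+b)].$$
As $\phi$ is bounded and monotone, $\|\omega\|<\infty$ by telescoping. ∎

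I use two classical facts about random walks.

- A walk in $\mathbb R^d$ whose steps have nonsingular covariance lies in any given unit cube at time $t\ge1$ with probability at most $Ct^{-d/2}$ (Esseen, 1966).
- Let $H$ be the closed subgroup of $\mathbb R$ generated by the support of $\xi$. A bounded continuous $\Phi$ on $H$ with $\Phi(y)=E\Phi(y+\xi)$ for all $y$ is constant (Choquet and Deny, 1960).

The following occupation lemma is of a classical type (see Borodin and Ibragimov, 1995). I include a proof that covers all finitely supported steps.

**Lemma 4.** *Let $W_t$ be a walk from zero whose step $\xi$ has finite support, mean zero and variance $V>0$. Let $\lambda$ be Lebesgue measure if $H=\mathbb R$, and $d$ times counting measure if $H=d\mathbb Z$. Put $\varphi_a(y)=a^{-1}(1-|y|/a)^+$. For every continuous $h$ on $H$ with $\|h\|<\infty$,*
$$\lim_{a\downarrow0}\limsup_{n\to\infty}E\max_{k\le n}\Big|\frac1{\sqrt n}\sum_{t<k}h(W_t)-\frac{\lambda(h)}n\sum_{t<k}\varphi_a\Big(\frac{W_t}{\sqrt n}\Big)\Big|=0 .$$

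*Proof.* Esseen's bound gives, for any $h$,
$$E\sum_{t<n}|h(W_t)|\le C\sqrt n\,\|h\|. \tag{6}$$
Let $\mathsf A\psi(y)=E\psi(y+\xi)-\psi(y)$. For bounded $\psi$, the process $\psi(W_k)-\sum_{t<k}\mathsf A\psi(W_t)$ is a martingale. By Doob's inequality,
$$E\max_{k\le n}\Big|\sum_{t<k}\mathsf A\psi(W_t)\Big|\le2\sup|\psi|+2\Big(\sum_{t<n}E\big(\psi(W_{t+1})-\psi(W_t)\big)^2\Big)^{1/2}. \tag{7}$$
For a fixed $\psi\in C_c(H)$, (6) shows that the right side is $O(n^{1/4})$.

Consider the normed space of continuous $h$ with $\|h\|<\infty$, in which $C_c(H)$ is dense. A bounded linear functional on it is given by a signed Radon measure $\nu$ with uniformly bounded variation on unit intervals. Suppose $\nu$ annihilates $\mathsf A\psi$ for every $\psi\in C_c(H)$. For each such $\psi$, the function $\Phi(y)=\int\psi(y+z)\,\nu(dz)$ satisfies the Choquet–Deny hypotheses and is constant. So $\nu$ is translation invariant, hence a multiple of $\lambda$. By Hahn–Banach, every $h$ with $\lambda(h)=0$ is a norm limit of functions $\mathsf A\psi$. Together with (6) and (7), this proves the lemma when $\lambda(h)=0$.

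It remains to treat one function with nonzero integral. Take $h_0(y)=E|y+\xi|-|y|$, which is continuous with compact support. Its Lebesgue integral is $V$, because $|y+\xi|-|y|-\xi\,\mathrm{sgn}\,y$ integrates to $\xi^2$. It is piecewise linear with kinks in $H$, so $\lambda(h_0)=V$ in the lattice case too.

Let $\Psi=|\cdot|*\varphi_a$ and $\psi_n(y)=|y|-\sqrt n\,\Psi(y/\sqrt n)$. Since $\Psi''=2\varphi_a$ is Lipschitz, we have, uniformly in $y$,
$$\mathsf A\psi_n(y)=h_0(y)-Vn^{-1/2}\varphi_a(y/\sqrt n)+O_a(1/n).$$
The function $\psi_n$ is 2-Lipschitz, is bounded by $a\sqrt n$, and vanishes for $|y|\ge a\sqrt n$. By (6), the right side of (7) for $\psi_n$ is at most $2a\sqrt n+C(an+\sqrt n)^{1/2}$. Divide by $\sqrt n$, let $n\to\infty$, and then let $a\downarrow0$. ∎

**Proof of Theorem 2.** We have $G_n=\sum_{t<n}g(x_t)$, and $\Gamma_n-G_n$ is bounded. Put
$$W^{ij}_t=\ln\frac{p^i(\sigma^t)}{p^j(\sigma^t)},\qquad y^{ij}_t=\ln\frac{x^i_t}{x^j_t}=W^{ij}_t+\ln\frac{m_i}{m_j}.$$

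*Step 1: inferior models.* For $i\in J$ and $k\notin J$, the walk $y^{ik}_t$ has bounded steps and positive drift. By the strong Markov property, its expected number of visits to any unit interval is at most $\sum_tP(|W^{ik}_t|\le1)<\infty$. Hence
$$\Xi:=\sum_t\ \sum_{i\in J,\,k\notin J}\omega(y^{ik}_t)<\infty\quad\text{a.s.}$$
Also $\pi^k_t\to0$ for $k\notin J$. If $|J|=1$, Lemma 3 shows that $G_t$ converges, and $Y_t\to1$. This proves i).

*Step 2: three-way ties are rare.* From now on, $i,j,k$ denote distinct members of $J$. The walk $(W^{ij},W^{ik})$ is centered and has nonsingular covariance. Otherwise, since $P$ has full support and the beliefs are distinct, one of the three beliefs would be a nontrivial weighted geometric mean of the other two. By Hölder's inequality, such a mean has total mass below one.

Fix $R\ge1$ and $\varepsilon\in(0,1)$. Call a date $t<n$ *crowded* if $|y^{ij}_t|\le R$ and $|y^{ik}_t|\le2\varepsilon\sqrt n$ for some $i,j,k$. Let $N_n$ count the crowded dates. For large $n$, Esseen's bound in dimensions one and two gives
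$$EN_n\le1+C_R\sum_{t=1}^n\min\Big\{\frac1{\sqrt t},\frac{\varepsilon\sqrt n}t\Big\}\le C_R\sqrt n\;\varepsilon\big(1+\ln(1/\varepsilon)\big). \tag{8}$$

*Step 3: reduction to pairs.* Let $\chi_\varepsilon$ equal 0 on $(-\infty,\varepsilon]$, equal 1 on $[2\varepsilon,\infty]$, and be linear in between. For $z\in\mathbb R^J$ put $M^{ij}(z)=\max\{z_i,z_j\}-\max_{k\ne i,j}z_k$, which is $+\infty$ if $|J|=2$. Define
$$G_n^\varepsilon=\sum_{i<j}\sum_{t<n}\chi_\varepsilon\big(M^{ij}(\ln x_t)/\sqrt n\big)\,g_{ij}(W^{ij}_t).$$
Note that $g_{ij}(W^{ij}_t)$ is the value of $g$ at $x_t$ after all coordinates other than $i,j$ are set to zero. By Lemma 3, its absolute value is at most $\omega(|y^{ij}_t|)$.

Fix $\theta>0$. The function $g$ is continuous and homogeneous of degree zero. So there is $\rho\in(0,1)$ such that deleting coordinates that are at most $\rho\max_lx_l$ changes $g(x)$ by at most $\theta$. From an a.s. finite date $t_0$ on, all coordinates of $x_t$ outside $J$ are that small.

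Take $n$ with $\varepsilon\sqrt n\ge\max\{R,\ln(1/\rho)\}$. Consider an uncrowded date $t\ge t_0$, and let $x^i_t$ be a largest coordinate. Only pairs containing $i$ have nonzero weight in $G^\varepsilon_n$. There are two cases.

- Some $j$ has $y^{ij}_t\le R$. Then $y^{ik}_t>2\varepsilon\sqrt n$ for every other $k$. So the pair $\{i,j\}$ has weight one, and $|g(x_t)-g_{ij}(W^{ij}_t)|\le\theta$.
- Every $j$ has $y^{ij}_t>R$. Then we bound $g(x_t)$ and each pair term by Lemma 3.

Summing over dates,
$$|G_n-G^\varepsilon_n|\le\Xi+Ct_0+CN_n+\sum_{i<j}\sum_{t<n}\Big[\theta\,\mathbf 1\{|y^{ij}_t|\le R\}+2\omega(|y^{ij}_t|)\mathbf 1\{|y^{ij}_t|>R\}\Big].$$
By (6), the double sum has mean at most $\sqrt n\,\big(C_R\theta+C\|\omega\mathbf 1_{(R,\infty)}\|\big)$. Choose $R$ large, and then $\theta$ and $\varepsilon$ small. With (8) and Markov's inequality, we obtain, for every $b>0$,
$$\lim_{\varepsilon\downarrow0}\limsup_nP\big(|G_n-G_n^\varepsilon|>b\sqrt n\big)=0. \tag{9}$$

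*Step 4: the limit.* By Donsker's theorem, the processes $W^{ij}_{\lfloor nu\rfloor}/\sqrt n$ converge jointly to $B^i_u-B^j_u$. As $a\downarrow0$, $\int_0^u\varphi_a(B^i_r-B^j_r)\,dr\to\ell^{ij}_u$ uniformly on $[0,1]$, a.s. Apply Lemma 4 to the positive and negative parts of each $g_{ij}$. The standard approximation theorem for weak convergence (Billingsley, 1999, Theorem 3.2) then shows that, jointly with the walks,
$$n^{-1/2}\sum_{t<\lfloor nu\rfloor}g^\pm_{ij}(W^{ij}_t)\ \longrightarrow\ \lambda(g_{ij}^\pm)\,\ell^{ij}_u$$
in distribution as processes. Here $\lambda$ is the measure of Lemma 4 for $W^{ij}$, so $\lambda(g_{ij})=\alpha_{ij}$.

Pass to an a.s. convergent representation. The processes just displayed are nondecreasing, so their Stieltjes measures converge weakly. The weights in $G_n^\varepsilon$ converge uniformly to continuous functions. Therefore
$$\frac{G^\varepsilon_n}{\sqrt n}\ \longrightarrow\ \sum_{i<j}\alpha_{ij}\int_0^1\chi_\varepsilon(M^{ij}(B_u))\,d\ell^{ij}_u$$
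in distribution. As $\varepsilon\downarrow0$, the integrals increase to $\Lambda_{ij}$. With (9), this proves the limit in ii). The two-model formula follows from Lévy's identity: standard Brownian local time at zero, at time one, has the law of $|N|$.

*Step 5: signs.* Each $B^i-B^j$ changes sign in $(0,1)$, so at some $u\in(0,1)$ two coordinates share the maximum. A third cannot share it, because nondegenerate planar Brownian motion does not return to the origin. The support of $d\ell^{ij}$ is the zero set of $B^i-B^j$. So some $\Lambda_{ij}$ is positive.

For iii), consider the economy of traders $i,j$ alone, with initial shares that give the weight ratio $m_i/m_j$. In the concave case, $g_{ij}$ is continuous and nonnegative. If it vanished on $H$, that economy would have $G_t\equiv0$, contradicting Theorem 1 ii). So $\alpha_{ij}>0$. The convex case is symmetric. ∎

**Proof of Corollary 2.** Let $\rho(r)=F(r\mathbf e_i+\mathbf e_j)$ and $y=\ln r$. If $c$ is trader $i$'s share in (1), then
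$$y=\gamma^i\ln c-\gamma^j\ln(1-c),\qquad\rho=(1-c)^{-\gamma^j}.$$
Put $Q=\gamma^i(1-c)+\gamma^jc$. Then $dy/dc=Q/(c(1-c))$, and $w:=d\ln\rho/dy=\gamma^jc/Q$. Moreover,
$$\zeta(y):=-\frac{r^2\rho''(r)}{\rho(r)}=w(1-w)-\frac{dw}{dy}.$$
This function is continuous and is $O(c(1-c))$, so it decays exponentially in $|y|$.

We have $e^{-g(r\mathbf e_i+\mathbf e_j)}=\sum_sp^j(s)\rho(r(1+\delta_s))/\rho(r)$ and $\sum_sp^j(s)\delta_s=0$. By Taylor's formula, $2g(e^y\mathbf e_i+\mathbf e_j)/\sum_sp^j(s)\delta_s^2$ converges to $\zeta(y)$ uniformly, under a common exponentially decaying bound. Any lattice span tends to zero. So in both cases the required limit is
$$\int_{\mathbb R}\zeta(y)\,dy=\int_0^1\frac{\gamma^i\gamma^j}{\gamma^i(1-c)+\gamma^jc}\,dc-1,$$
which is the stated expression. ∎

**Proof of Theorem 3.** i) Power means increase with their exponent, so $F_\gamma$ is nonincreasing in $\gamma$. Let $c\in\Delta$ have $c_i\propto p^i(\sigma^{t-1})^{1/\gamma_t}$, and write $p^i_t$ for the date-$t$ conditional beliefs. If $\gamma_t\ge2$, the same monotonicity gives
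$$e^{-r_t}=\sum_s\Big(\sum_ic_i\,p^i_t(s)^{1/\gamma_t}\Big)^{\gamma_t}\le\sum_s\Big(\sum_ic_i\sqrt{p^i_t(s)}\Big)^2=1-\sum_{i\ne j}c_ic_j\Big(1-\sum_s\sqrt{p^i_t(s)p^j_t(s)}\Big). \tag{10}$$
By induction, $r_t\ge0$ and $\gamma_t$ is nondecreasing. Hence
$$\ln\hat p(\sigma^t)=\sum_{\tau\le t}\Big(r_\tau+\ln\frac{F_{\gamma_\tau}(\sigma^\tau)}{F_{\gamma_\tau}(\sigma^{\tau-1})}\Big)\ge\sum_{\tau\le t}r_\tau+\ln F_{\gamma_t}(\sigma^t).$$
To conclude, use $\ln F_{\gamma_t}(\sigma^t)\ge\max_i\ln p^i(\sigma^t)-\gamma_t\ln I$ and $\gamma_t\ln I\le2\ln I+\frac12\sum_{\tau\le t}r_\tau$.

ii) Let $\Theta_t$ be the gap between the two largest log-likelihoods at $t$. By (10),
$$r_{t+1}\ge2\delta I^{-2}e^{-\Theta_t/\gamma_{t+1}}.$$
In particular, $r_{t+1}\ge\theta:=2\delta/(eI^2)$ whenever $\Theta_t\le\gamma_{t+1}$.

Almost surely, all models in $J$ eventually stay above all the others, and each centered walk $W^{ij}$ changes sign infinitely often. So the leader changes infinitely often. Since the steps are bounded, $\Theta_t\le b$ infinitely often for a constant $b$. It follows that $\gamma_t\to\infty$ a.s.

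For $R\ge b$, let $T$ be the first date $t\ge R$ with $\Theta_t\le b$ and $\gamma_{t+1}\ge2R$. This is an a.s. finite stopping time. Put $\varepsilon=\theta/(2\ln I)$. Let $\mathcal E_R$ be the event that the models in $J$ stay above the others from date $R$ on, and that
$$|W^{ij}_{T+n}-W^{ij}_T|\le R+\varepsilon n\qquad\text{for all }n\ge0\text{ and }i,j\in J .$$
By the strong Markov property and the strong law of large numbers, $P(\mathcal E_R)\to1$ as $R\to\infty$.

On $\mathcal E_R$ we have $\Theta_{T+n}\le2R+\varepsilon n$. Induction on $n$ then gives $\gamma_{T+n+1}\ge2R+\varepsilon n$ and $r_{T+n+1}\ge\theta$ for all $n$. So, almost surely, $r_t\ge\theta$ eventually. Apply i) and $p^{BMA}(\sigma^t)\le\max_ip^i(\sigma^t)$. ∎
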